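# Selection Thresholds and Posterior Odds in Thompson Sampling for MNL Bandits

Claude

*Autonomous unpublished manuscript*

Thompson sampling for assortment planning under multinomial logit (MNL) demand is simplest when every product keeps its own conjugate law and is sampled independently. For attractions bounded away from zero, Vidal-Romero and Sauré prove that this policy has gap-free regret $O(\sqrt{NKT\log(eNT)})$ with $N$ products, display capacity $K$, and $T$ customers. We give a short, self-contained proof with two ingredients. An exchange of display slots bounds the loss of a period by a weighted sum of one-product errors. A one-step identity for a likelihood ratio then controls both tails of each sampling law, with no coupling, binomial estimate, or imported bandit lemma. Under the same assumptions, the argument gives the stronger bound $O(\sqrt{NT\log(eT)})$, removing the factor $\sqrt K$ whose necessity was left open.

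*Key words:* dynamic assortment planning, multinomial logit, Thompson sampling, likelihood ratios

## 1. Introduction

**Motivation.** A retailer facing unknown MNL demand can learn each product's attraction by comparing its sales with the customers who see it and buy nothing. These comparisons give one BetaPrime law per product. The natural policy draws from each law and displays the assortment that is best for the draws. It is hard to analyze because the optimal products may all be sampled favorably with a probability that is exponentially small in $K$. The main theorem of Vidal-Romero and Sauré, their Theorem 1, shows that the regret is nevertheless at most $C\sqrt{NKT\log(eNT)}+C$.

**Objectives.** We seek a simpler proof of that theorem, for the same policy and all prior parameters. Most of the original proof concerns a single product. It embeds the adaptive observations in an i.i.d. sequence, imports a binomial estimate from Agrawal and Goyal (2017), and transfers that estimate to general Beta priors in three cases. A separate concentration argument handles the displayed products. We replace all of these steps by one computation. The other two theorems of that paper concern different policies and are not considered here.

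**Methodological approach.** We follow the likelihood ratio between two *incorrect* parameter values, a distant one and one lying between it and the truth. In expectation, this ratio contracts at an explicit rate whenever the product is displayed. After averaging, it dominates the posterior odds of a tail. Summing the contraction over time controls low draws, and compounding it controls high draws.

**Contributions.**

1. *A shorter proof.* The theorem follows from one deterministic lemma and one probabilistic lemma. Both are proved in full, using only elementary algebra, conditional expectation, and Cauchy–Schwarz.

2. *A capacity-uniform bound.* The proof gives regret at most $C\sqrt{NT\log(eT)}$, with $C$ depending on the same three quantities as in the original theorem. This answers the first open question in the concluding section of Vidal-Romero and Sauré.

**Organization.** Section 2 discusses earlier work and Section 3 states the model. Section 4 presents the policy, the two lemmas, and the theorem with its proof. Section 5 concludes, and the e-companion proves the lemmas.

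**Notation.** We write $[N]:=\{1,\dots,N\}$, $a^+:=\max\{a,0\}$, and $x(S):=\sum_{j\in S}x_j$. The vector $(y,x_{-i})$ is $x$ with coordinate $i$ replaced by $y$. The increasing map $\phi(y):=y/(1+y)$ converts attractions into probabilities, and $X\sim\mathrm{BetaPrime}(\alpha,\beta)$ means $\phi(X)\sim\mathrm{Beta}(\alpha,\beta)$.

## 2. Literature Review

**Assortment Optimization and Dynamic Learning.** Regret under MNL demand was first studied by Rusmevichientong et al. (2010) and Sauré and Zeevi (2013). Leading terms of order $\sqrt{NT}$, up to logarithms, are known for confidence-bound policies (Agrawal et al. 2019, Saha and Gaillard 2025) and for correlated Gaussian sampling (Agrawal et al. 2026). The linearization of MNL revenue used below is classical (Charnes and Cooper 1962, Rusmevichientong et al. 2010).

**Thompson Sampling and Combinatorial Bandits.** Agrawal and Goyal (2017) compare the probability of missing an arm with the probability of playing it, at the price of its posterior odds. Splitting regret at the sampled optimal value is also standard (Abeille and Lazaric 2017, Agrawal et al. 2026). For additive rewards, Kveton et al. (2014) pair optimal and selected items through matroid exchanges. Komiyama et al. (2015) and Wang and Chen (2018) compare one item at a time to obtain gap-dependent bounds for independent sampling.

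**Posterior Concentration.** Bounding a posterior's normalizing integral from below on a set of positive prior mass is a standard device (Ghosal et al. 2000). The form closest to ours is that of Kleijn and Zhao (2019), who use moments under the truth of likelihood ratios between two other models. In bandits, Liu and Li (2016) show that the reciprocal posterior mass of the truth is a martingale for countable models. Jaiswal et al. (2023) use stopped likelihood ratios for tempered posteriors.

**Positioning.** The closest work, and the only earlier proof known to us, is that of Vidal-Romero and Sauré. We take from it the policy and the insight that MNL selection can be tested one coordinate at a time. We also keep its use of the Agrawal–Goyal comparison together with the clock-advance probability, and its integration over error levels. What we add is the weighted loss bound in Lemma 1 and the calendar-time proof of Lemma 2. No result from these papers is assumed.

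## 3. Problem Formulation

Product $i\in[N]$ has a known revenue $r_i\in[0,1]$ and an unknown attraction $v_i>0$. An assortment $S\subseteq[N]$ is feasible if $|S|\le K$, where $1\le K\le N$. In period $t\in[T]$ the retailer displays a feasible $S_t$ and observes a choice $I_t\in S_t\cup\{0\}$, where $0$ denotes no purchase. Given the past and the retailer's current randomization, $I_t=i$ has probability $v_i/(1+v(S_t))$, with $v_0:=1$.

Under attractions $x\in(0,\infty)^N$, the expected revenue of $S$ is $R(S,x):=\sum_{j\in S}r_jx_j/(1+x(S))$. Clearing the denominator gives, for every real $\lambda$,

$$
(1+x(S))\,\big(R(S,x)-\lambda\big)=\sum_{j\in S}(r_j-\lambda)x_j-\lambda. \tag{1}
$$

Let $S^*(x)$ be a feasible maximizer of $R(\cdot,x)$, chosen by any fixed measurable rule. Write $S^*:=S^*(v)$ and $R^*:=R(S^*,v)$. The regret is

$$
\mathrm{Reg}(T,v):=\mathbb E\left[\sum_{t=1}^T\big(R^*-R(S_t,v)\big)\right].
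$$

## 4. Selection Thresholds and Independent BetaPrime Sampling

Section 4.1 recalls the policy, Section 4.2 bounds the loss of one period and states the theorem, and Section 4.3 proves it.

### 4.1. The Asynchronous-Clock Policy

Among the periods before $t$, let $V_{i,t}$ count the purchases of $i$, and let $N_{i,t}$ count those in which $i$ was displayed and nothing was bought. Fix $\alpha_0,\beta_0>0$.

> **Algorithm 1** Asynchronous-Clock Thompson Sampling (Vidal-Romero and Sauré)
>
> In each period $t=1,\dots,T$:
> 1. Draw $\tilde v_{i,t}\sim\mathrm{BetaPrime}(\alpha_0+V_{i,t},\,\beta_0+N_{i,t})$, independently over $i\in[N]$.
> 2. Display $S_t:=S^*(\tilde v_t)$, observe $I_t$, and update the counts.

Let $\mathbb P_t$ and $\mathbb E_t$ condition on all draws and choices before period $t$. Put $\theta_i:=\phi(v_i)$ and $\tilde\theta_{i,t}:=\phi(\tilde v_{i,t})$, and let $\pi$ be the $\mathrm{Beta}(\alpha_0,\beta_0)$ law. Under $\mathbb P_t$, the $\tilde\theta_{i,t}$ are independent with laws

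$$
\Pi_{i,t}(dp)\propto L_{i,t}(p)\,\pi(dp),\qquad L_{i,t}(p):=p^{V_{i,t}}(1-p)^{N_{i,t}}. \tag{2}
$$

When $S$ is displayed, one of the two counts of product $i$ advances with probability

$$
\rho_i(S):=\mathbb 1\{i\in S\}\,\frac{1+v_i}{1+v(S)}.
$$

We abbreviate $\rho_{i,t}:=\rho_i(S_t)$.

### 4.2. Selection Thresholds and the Regret Bound

We work under the hypothesis of the original theorem.

**ASSUMPTION 1.** *For some $v_{\min}\in(0,1)$, every attraction lies in $[v_{\min},1]$.*

For $i\in S$ with $S$ feasible, this gives $1+v(S)\le K(1+v_i)$ and $1+v_i\le 2v_i/v_{\min}$. Hence

$$
\frac{\mathbb 1\{i\in S\}}{K}\le\rho_i(S)\le1,\qquad \sum_{i=1}^N\rho_i(S)\le\frac{2}{v_{\min}}. \tag{3}
$$

**Outline of the Argument.** Revenue is lost in two ways. A displayed product may be overestimated, and we weight this error by $\rho_i$, the rate at which it is being corrected. An optimal product may be underestimated, and correcting this error can be slower by a factor $K$. Errors of the second kind, however, carry fixed weights with a bounded sum. The two costs therefore scale with $N$ and with $K$, and the product $NK$ never appears.

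**The Selection Threshold.** With $\sup\emptyset:=0$, define

$$
\tau_i(x_{-i}):=\sup\big\{\phi(y):\ y>0,\ \text{some optimal assortment under }(y,x_{-i})\text{ omits }i\big\}.
$$

By definition, $\phi(x_i)>\tau_i(x_{-i})$ implies $i\in S^*(x)$. The threshold is measurable because, for $u\ge0$, the set $\{\tau_i>u\}$ is a projection of a $\sigma$-compact set.

**LEMMA 1 (Weighted One-Period Loss).** *Under Assumption 1, the weights $w_i:=4(r_i-R^*)$, $i\in S^*$, are nonnegative and sum to at most $4/v_{\min}$. For $x\in(0,\infty)^N$, $S:=S^*(x)$, and $\lambda:=R(S,x)$,*

*(i)* $\displaystyle R^*-\lambda\le\sum_{i\in S^*}w_i\,\big(\theta_i-\max\{\phi(x_i),\tau_i(x_{-i})\}\big)^+$;

*(ii)* $\displaystyle \lambda-R(S,v)\le\sum_{i=1}^N\rho_i(S)\,\big(\phi(x_i)-\theta_i\big)^+$.

The proof is in Section EC.1. The maximum in part (i) means that a low draw is charged only when a more accurate draw would have forced the product into the assortment.

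**THEOREM 1 (Regret of the Asynchronous-Clock Policy).** *Under Assumption 1, there is $C<\infty$, depending only on $(v_{\min},\alpha_0,\beta_0)$, such that for all $1\le K\le N$ and $T\ge1$, Algorithm 1 satisfies*

$$
\mathrm{Reg}(T,v)\le C\sqrt{NT\log(eT)}.
$$

*In particular, $\mathrm{Reg}(T,v)\le C\sqrt{NKT\log(eNT)}+C$, which is Theorem 1 of Vidal-Romero and Sauré.*

### 4.3. Proof of Theorem 1

From here on, $C$ denotes constants that depend only on $(v_{\min},\alpha_0,\beta_0)$. For $\epsilon\in(0,1)$, the odds of a low draw are

$$
\omega_{i,t}(\epsilon):=\frac{\mathbb P_t(\tilde\theta_{i,t}<\theta_i-\epsilon)}{\mathbb P_t(\tilde\theta_{i,t}\ge\theta_i-\epsilon)}.
$$

The next lemma is proved in Section EC.2.

**LEMMA 2 (Cumulative Tail Bounds).** *Under Assumption 1, for every $i\in[N]$ and $\epsilon\in(0,1)$,*

*(i)* $\displaystyle \mathbb E\left[\sum_{t=1}^T\rho_{i,t}\,\omega_{i,t}(\epsilon)\right]\le\frac{C}{\epsilon^2}\log\frac e\epsilon$;

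*(ii)* $\displaystyle \mathbb E\left[\sum_{t=1}^T\rho_{i,t}\,\mathbb 1\{\tilde\theta_{i,t}>\theta_i+\epsilon\}\right]\le\frac{C}{\epsilon^2}\log(eT)$.

**Step 1 (Counting Shortfalls).** Write $\tau_{i,t}:=\tau_i(\tilde v_{-i,t})$ and $D_{i,t}:=\theta_i-\max\{\tilde\theta_{i,t},\tau_{i,t}\}$. Under $\mathbb P_t$, the threshold $\tau_{i,t}$ is independent of $\tilde\theta_{i,t}$. Therefore

$$
\begin{aligned}
\mathbb P_t(D_{i,t}>\epsilon)
&=\mathbb P_t(\tilde\theta_{i,t}<\theta_i-\epsilon)\,\mathbb P_t(\tau_{i,t}<\theta_i-\epsilon)\\
&=\omega_{i,t}(\epsilon)\,\mathbb P_t(\tau_{i,t}<\theta_i-\epsilon\le\tilde\theta_{i,t})\\
&\le\omega_{i,t}(\epsilon)\,\mathbb P_t(i\in S_t)\ \le\ K\,\mathbb E_t[\rho_{i,t}\,\omega_{i,t}(\epsilon)].
\end{aligned}
$$

The last line uses the definition of the threshold and then (3). For $1/T\le\epsilon<1$, Lemma 2(i) now gives

$$
\sum_{t=1}^T\mathbb P(D_{i,t}>\epsilon)\le\frac{CK}{\epsilon^2}\log(eT). \tag{4}
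$$

**Step 2 (Regret Assembly).** Set $\delta:=\sqrt{N\log(eT)/T}\ge1/T$. If $\delta\ge1$, then $\mathrm{Reg}(T,v)\le T\le\delta T$ and the theorem holds. Otherwise, add the two parts of Lemma 1 at $x=\tilde v_t$:

$$
R^*-R(S_t,v)\le\sum_{i\in S^*}w_i\,D_{i,t}^+ +\sum_{i=1}^N\rho_{i,t}\,(\tilde\theta_{i,t}-\theta_i)^+.
$$

Apply to each positive part the inequality $a^+\le\delta+\int_\delta^1\mathbb 1\{a>\epsilon\}\,d\epsilon$, valid for $a\le1$. The $w_i$ sum to at most $4/v_{\min}$ and the $\rho_{i,t}$ to at most $2/v_{\min}$. Summing over $t$, and using (4) and Lemma 2(ii), we obtain

$$
\mathrm{Reg}(T,v)\le\frac{6\delta T}{v_{\min}}+C(K+N)\log(eT)\int_\delta^1\frac{d\epsilon}{\epsilon^2}
\le C\left(\delta T+\frac{N\log(eT)}{\delta}\right),
$$

since $K\le N$. Both terms in the last parentheses equal $\sqrt{NT\log(eT)}$. ∎

**REMARK 1 (OTHER PRIORS).** The proof uses only that $\pi$ is a probability law on $(0,1)$ whose density is bounded above and away from zero on $[v_{\min}/6,\,5/6]$. The theorem therefore holds for independent draws from (2) under any such prior, with $C$ depending on $v_{\min}$ and the two density bounds.

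## 5. Concluding Remarks

The guarantee for independent BetaPrime sampling follows from a slot exchange and a likelihood-ratio identity. Keeping the weights of the individual errors also removes the dependence on capacity.

As in the original theorem, the constant depends on $v_{\min}$. The bound is thus not uniform over families whose attractions shrink with $K$, such as the lower-bound instances of Chen and Wang (2018). We do not know whether the same rate holds with a constant free of $v_{\min}$.

# E-Companion: Supporting Proofs

## EC.1. The Weighted One-Period Loss

**Proof of Lemma 1.** For $j\in S$, put $c_j:=(r_j-\lambda)x_j$. Then

$$
\sum_{j\in S}c_j=\lambda,\qquad c_j\ge0\quad(j\in S). \tag{EC.1}
$$

The equality is (1). If some $c_j$ were negative, (1) would give $R(S\setminus\{j\},x)>\lambda$, contradicting optimality. At $x=v$, (EC.1) says that $r_i\ge R^*$ on $S^*$ and $\sum_{i\in S^*}(r_i-R^*)v_i=R^*\le1$. This proves the claims about the weights.

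*Part (i).* We may assume $\lambda<R^*$, so that $r_i>\lambda$ for all $i\in S^*$. Arrange $S$ in $K$ slots. The slot holding $j$ has value $c_j$, and an empty slot has value zero. Assign the products of $S^*$ to distinct slots, letting those in $S\cap S^*$ keep their own. Define $z_i\ge0$ so that $(r_i-\lambda)z_i$ is the value of the slot assigned to $i$. By (EC.1),

$$
\sum_{i\in S^*}(r_i-R^*)z_i\le\sum_{i\in S^*}(r_i-\lambda)z_i\le\lambda.
$$

Subtracting from $\sum_{i\in S^*}(r_i-R^*)v_i=R^*$ gives

$$
R^*-\lambda\le\sum_{i\in S^*}(r_i-R^*)(v_i-z_i)\le\sum_{i\in S^*}w_i\,\big(\theta_i-\phi(z_i)\big)^+.
$$

The second inequality holds because $v_i-z_i=(1+v_i)(1+z_i)(\theta_i-\phi(z_i))$, and only terms with $z_i<v_i\le1$ can be positive.

It remains to show that $\phi(z_i)\ge\max\{\phi(x_i),\tau_i(x_{-i})\}$. Fix $i\in S^*$ and $y>z_i$. Form a feasible $S'$ from $S$ by placing $i$ in its assigned slot and removing any other occupant of that slot. For $S'$ under $(y,x_{-i})$, the right side of (1) equals $(r_i-\lambda)(y-z_i)>0$, so $S'$ earns more than $\lambda$.

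No assortment earns more than $\lambda$ under $x$, so $y\ne x_i$. Assortments omitting $i$ still earn at most $\lambda$ under $(y,x_{-i})$, so none of them is optimal there. As $y>z_i$ was arbitrary, $x_i\le z_i$ and $\tau_i(x_{-i})\le\phi(z_i)$.

*Part (ii).* Apply (1) at $v$ and substitute $\sum_{i\in S}c_i$ for its final term $\lambda$:

$$
\lambda-R(S,v)=\sum_{i\in S}\frac{(r_i-\lambda)(x_i-v_i)}{1+v(S)}
=\sum_{i\in S}(r_i-\lambda)(1+x_i)\,\rho_i(S)\,\big(\phi(x_i)-\theta_i\big).
$$

By (EC.1), $r_i\ge\lambda$ and $0\le c_i\le\lambda$ for $i\in S$. Hence $(r_i-\lambda)(1+x_i)=r_i-\lambda+c_i$ lies in $[0,1]$, which proves (ii). ∎

## EC.2. The Cumulative Tail Bounds

**Proof of Lemma 2.** We drop the index $i$, and note that $\theta\in[v_{\min}/2,1/2]$. Define a tail $A$ and a comparison interval $B$ by

$$
\begin{aligned}
A&:=(0,\theta-\epsilon), & B&:=(\theta-2\epsilon/3,\ \theta-\epsilon/3) &&\text{for part (i)},\\
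A&:=(\theta+\epsilon,1), & B&:=(\theta+\epsilon/3,\ \theta+2\epsilon/3) &&\text{for part (ii)}.
\end{aligned}
$$

If $A$ is empty, the claim is trivial. Otherwise $\epsilon<\theta$ in part (i) and $\epsilon<1-\theta$ in part (ii), so $B\subseteq J:=[v_{\min}/6,\,5/6]$. The density of $\pi$ is continuous and positive on $J$, and thus lies between $1/C$ and $C$ there. In particular, $\pi(B)\ge\epsilon/C$.

**Step 1 (A Contracting Likelihood Ratio).** For $p\in A$, define

$$
W_t(p):=\frac1{\pi(B)}\int_B\frac{L_t(p)}{L_t(q)}\,\pi(dq).
$$

Then $W_1(p)=1$, and $W_t(p)$ is integrable because it takes finitely many values. Cauchy–Schwarz gives $\pi(B)^2\le\int_BL_t\,d\pi\int_BL_t^{-1}\,d\pi$, so by (2),

$$
\frac{\Pi_t(A)}{\Pi_t(B)}=\frac{\int_AL_t\,d\pi}{\int_BL_t\,d\pi}
\le\frac1{\pi(B)}\int_AW_t\,d\pi\le\frac C\epsilon\int_AW_t\,d\pi. \tag{EC.2}
$$

Let $\bar{\mathcal F}_t$ contain the past and the draw of period $t$. Given $\bar{\mathcal F}_t$, the purchase count advances with probability $\rho_t\theta$, the no-purchase count advances with probability $\rho_t(1-\theta)$, and otherwise neither changes. In conditional expectation, the ratio $L_t(p)/L_t(q)$ is therefore multiplied by

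$$
1-\rho_t+\rho_t\left(\frac{\theta p}{q}+\frac{(1-\theta)(1-p)}{1-q}\right)
=1-\rho_t\,\frac{(q-p)(\theta-q)}{q(1-q)}.
$$

For $p\in A$ and $q\in B$, the point $q$ lies between $p$ and $\theta$, with $|q-p|\ge|\theta-p|/3$ and $|\theta-q|\ge\epsilon/3$. Since $q(1-q)\le1/4$, the last fraction is at least $\epsilon|\theta-p|/3$. Averaging over $q$ yields

$$
\mathbb E\big[W_{t+1}(p)\mid\bar{\mathcal F}_t\big]\le\left(1-\frac{\epsilon|\theta-p|}{3}\,\rho_t\right)W_t(p). \tag{EC.3}
$$

**Step 2 (The Lower Tail).** Take expectations in (EC.3) and telescope:

$$
\frac{\epsilon(\theta-p)}3\sum_{t=1}^T\mathbb E[\rho_tW_t(p)]\le W_1(p)=1.
$$

Since $B$ lies above $\theta-\epsilon$, we have $\omega_t(\epsilon)\le\Pi_t(A)/\Pi_t(B)$. Hence (EC.2) gives

$$
\mathbb E\left[\sum_{t=1}^T\rho_t\,\omega_t(\epsilon)\right]
\le\frac C{\epsilon^2}\int_0^{\theta-\epsilon}\frac{\pi(dp)}{\theta-p}.
$$

The points $p\le\theta/2$ contribute at most $2/\theta\le4/v_{\min}$ to the integral. The remaining points lie in $J$ and contribute at most $C\int_\epsilon^1du/u=C\log(1/\epsilon)$. This proves (i).

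**Step 3 (The Upper Tail).** Let $h_t:=\sum_{s<t}\rho_s$, which is known before period $t$. Using $|\theta-p|\ge\epsilon$ and $1-a\le e^{-a}$ in (EC.3), induction on $t$ gives $\mathbb E[e^{\epsilon^2h_t/3}\,W_t(p)]\le1$. Set $m:=3\epsilon^{-2}\log T$, so that $\mathbb 1\{h_t\ge m\}\le e^{\epsilon^2h_t/3}/T$. By (EC.2) and $\Pi_t(B)\le1$,

$$
\mathbb P(\tilde\theta_t\in A,\ h_t\ge m)=\mathbb E\big[\Pi_t(A)\,\mathbb 1\{h_t\ge m\}\big]\le\frac{C}{\epsilon T}.
$$

Finally, $\rho_t\le1$ implies $\sum_{t}\rho_t\mathbb 1\{h_t<m\}\le m+1$ on every path. Therefore

$$
\mathbb E\left[\sum_{t=1}^T\rho_t\,\mathbb 1\{\tilde\theta_t\in A\}\right]\le m+1+\frac C\epsilon\le\frac C{\epsilon^2}\log(eT),
$$

which proves (ii). ∎
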